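# HIGHER ORDER ANTITHETIC SAMPLING FOR GENERAL DISTRIBUTIONS ON THE UNIT CUBE

Claude

*Autonomous unpublished manuscript*

A higher order scrambled digital net consists of $N$ dependent points, each uniform on $[0,1]^s$, whose plain average has a root mean square error (RMSE) of order $N^{-\alpha-1/2+\varepsilon}$ for integrands of mixed smoothness $\alpha$. We ask what dependence can achieve when each point must have a prescribed law $\mu$.

Let $\mu$ be any Borel probability measure on the cube, let $p$ be the density of its absolutely continuous part, and let $M\ge1$ satisfy $\int(M-Np)_+\le1$. For every integer $\alpha\ge1$ we prove that $N$ draws from $\mu$ can be coupled so that the RMSE is $\mathcal O(N^{-1}M^{1/2-\alpha})$, up to a power of $\log 2M$, for all integrands with square integrable mixed derivatives up to order $\alpha$ in each variable. No smoothness, product structure or upper bound is required of $p$. If $p$ is bounded away from zero, the rate is $N^{-\alpha-1/2+\varepsilon}$. Under a summability condition on coordinate weights, the constant depends on that lower bound but not on the dimension.

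Up to logarithms, no equal-weight rule does better when $p$ is bounded away from zero, or when $\mu$ has a density comparable to $\prod_jx_j^{r_j}$ or $|\mathbf x-\mathbf z|^r$ with nonnegative exponents. Finally, suppose an unnormalized density lies between a known nonzero minorant and $1$. Then $N+\mathcal O(1)$ evaluations of it, on average, yield $N$ exact draws, and these attain the rate belonging to the minorant if both functions have smoothness $\alpha$. The results concern existence and numbers of evaluations, not running time.

*MSC subject classifications.* Primary 65C05; secondary 65D32.

*Key words and phrases.* Antithetic sampling, couplings, randomized quasi-Monte Carlo, non-uniform measures.

## 1. Introduction

Let $\mu$ be a probability measure on $[0,1]^s$. We estimate $\mu(f)=\int f\,\mathrm d\mu$ by
$$\widehat I(f)=\frac1N\sum_{i=1}^Nf(\mathbf x_i),$$
where every $\mathbf x_i$ has law $\mu$. The estimator is unbiased for any joint law, or *coupling*, of the points. Choosing the coupling to reduce the variance is the antithetic method of Hammersley and Morton [13]. We study how far this method can go for smooth integrands.

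For Lebesgue measure $\lambda$, Owen's scrambled nets give an RMSE of order $N^{-3/2+\varepsilon}$ [19], and local antithetic sampling improves this further [20]. By interlacing digits, Dick [7] obtained $N^{-\alpha-1/2+\varepsilon}$ for integrands with finite variation of order $\alpha$. This exponent is optimal [18]. Later work gave dimension-independent bounds [11], removed the logarithms by a randomized Frolov rule [25], and used medians to dispense with knowledge of $\alpha$ [21].

In [7] the target is assumed to have been transformed to $\lambda$, and the closing discussion asks whether new variance reduction techniques can be drawn from the method. The transformation is a real restriction. Importance weights change the law of the points and need a smooth density. A transport map $T$ gives the right law, but then $f\circ T$ must have mixed smoothness, which composition does not preserve in general; see [15], Remark 3.11.

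Without a transformation, Aistleitner and Dick [1] obtained the deterministic order $N^{-1+\varepsilon}$ for every $\mu$ by balancing vectors. Randomized balancing is used in [3, 8], also with first order bounds. Deterministic equal-weight rules that are exact on a given space are studied in [10, 14, 22, 23]. We know of no published coupling that attains $N^{-\alpha-1/2+\varepsilon}$ for a general density.

Our main result, Theorem 6, applies to every $\mu$ and every $N$. Let $p$ be the density of the absolutely continuous part of $\mu$, and choose $M\ge1$ with
$$\int_{[0,1]^s}(M-Np(\mathbf x))_+\,\mathrm d\mathbf x\le1.\tag{1.1}$$
The largest such $M$ is the level reached when one unit of water is poured onto the graph of $Np$. It lies between $1$ and $N+1$. We prove that, for each integer $\alpha\ge1$, there is a coupling with
$$\operatorname{Var}[\widehat I(f)]^{1/2}\le C_{\alpha,s}\,\frac{(\log2M)^{\alpha(2s+1)}}{N\,M^{\alpha-1/2}}\,|f|\tag{1.2}$$
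for all $f$ of mixed Sobolev smoothness $\alpha$, where $|f|$ is the corresponding seminorm. Thus the bound depends on $\mu$ only through the small values of its density.

### 1.1. The algorithm

Suppose first that $N\mu\ge M\lambda$. We fix a finite-dimensional space $V$ of wavelets and hold back about $M/3$ points, to which we assign uniform intensity.

1. The other points are drawn from the remainder of $N\mu$ by repeated balanced halving. They make small errors on $V$.
2. The density of the held-back points is tilted so that it cancels these errors. The tilt has mean zero.
3. The held-back points are drawn so that, with high probability, they integrate $V$ exactly for the tilted density.

The third step is the main one. It uses small *clusters* of points, which generalize antithetic pairs. The clusters are drawn in stages, and each stage corrects one group of wavelet coefficients without disturbing those corrected earlier.

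In general the held-back points may fall where $\mu$ has too little mass. Condition (1.1) makes this rare enough for a rejection step. An averaging and compactness argument then restores the exact marginals.

### 1.2. Examples

By Theorem 9, the best RMSE of a coupling is $N^{-\tau}$, up to logarithms, in the following cases.

| Target | Exponent $\tau$ |
|---|---|
| any $\mu\ge c\lambda$ with $c>0$ | $\alpha+1/2$ |
| density comparable to $\prod_jx_j^{r_j}$, with $r_j\ge0$ and $r=\max_jr_j>0$ | $1+(\alpha-1/2)/(1+r)$ |
| density comparable to $\lvert\mathbf x-\mathbf z\rvert^r$, with $\mathbf z\in[0,1]^s$ and $r>0$ | $1+(\alpha-1/2)s/(s+r)$ |

The first row allows discontinuous densities, unbounded densities and atoms.

Section 2 collects the tools. Section 3 proves the main theorem, treats densities known only through evaluations, and gives lower bounds. Section 4 discusses limitations. The clusters are constructed in Appendix A, and the third step is carried out in Appendix B.

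## 2. Background and notation

Fix $\alpha\in\mathbb N$. Unless stated otherwise, $C,C_0,C_1,\dots$ are constants depending only on $\alpha$, and $C$ may change between occurrences. Inner products and norms $\|\cdot\|_2$ of functions refer to Lebesgue measure.

An *$n$-sample* is a random measure $\Xi=\sum_{i=1}^n\delta_{\mathbf x_i}$, and $\mathbb E\Xi$ is its *intensity*. Listing an $N$-sample of intensity $N\mu$ in random order gives exchangeable points, each with law $\mu$.

### 2.1. Smooth integrands

Let $H^\alpha$ consist of the continuous functions on $[0,1]^s$ whose weak mixed derivatives up to order $\alpha$ in each variable lie in $L_2$. For $\emptyset\ne u\subseteq\{1,\dots,s\}$, let $f_u$ be $f$ integrated over the variables outside $u$. Given weights $\gamma_u>0$, put
$$|f|^2=\sum_{u\ne\emptyset}\gamma_u^{-2}\sum_{\mathbf a\in\{1,\dots,\alpha\}^u}\|\partial^{\mathbf a}f_u\|_2^2.$$
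The *unweighted* case $\gamma_u=1$ gives the Sobolev norm in [7], Section 3.2.2, without its constant term.

### 2.2. Wavelets

There is an orthonormal basis $\bigcup_{l\ge0}\mathcal W_l$ of $L_2[0,1]$, with $\mathcal W_0=\{1\}$, that has the following properties for some $C_0\ge1$.

- **(W1)** Each $\psi\in\mathcal W_l$, $l\ge1$, is continuous, satisfies $|\psi|\le C_02^{l/2}$, and vanishes outside a closed interval $I_\psi\subseteq[0,1]$ with $C_0^{-1}\le2^l|I_\psi|\le C_0$. The set $\mathcal W_l$ splits into at most $C_0$ *classes*, within each of which these intervals are disjoint.
- **(W2)** There is one finite-dimensional space $U\subset C^1[0,1]$ such that, if $\psi\in\mathcal W_l$ and $\psi'\in\mathcal W_{l'}$ with $l\ge1$ and $l'\le l$, then $\psi'|_{I_\psi}$, rescaled to $[0,1]$, lies in $U$.
- **(W3)** $\sum_{l\ge1}4^{\alpha l}\sum_{\psi\in\mathcal W_l}\langle g,\psi\rangle^2\le C_0^2\sum_{a=1}^\alpha\|g^{(a)}\|_2^2$.

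Indeed, take the wavelets of Cohen, Daubechies and Vial [5] with more than $\alpha$ vanishing moments and scaling function $\varphi\in C^{\alpha+1}$. Let $\mathcal W_1$ be an orthonormal basis of the mean-zero functions in the coarsest scaling space, and number the wavelet levels $2,3,\dots$. The span of the levels up to $l$ consists of combinations of the functions $\varphi(2^Jx-k)$, with $J-l$ constant. Choose the endpoints of $I_\psi$ in $2^{-J}\mathbb Z$. Then $U$ may be spanned by the functions $\varphi(ix-k)|_{[0,1]}$ with $k\in\mathbb Z$ and bounded $i\in\mathbb N$. Property (W3) is the standard Sobolev estimate ([4], Chapter 3) applied to $g-\int g$.

For a *shape* $\mathbf l\in\mathbb N_0^s\setminus\{\mathbf0\}$, let $\mathcal W_{\mathbf l}$ consist of the products $\Psi=\psi_1\otimes\dots\otimes\psi_s$ with $\psi_j\in\mathcal W_{l_j}$. With $u=\{j:l_j\ge1\}$, put
$$d(\mathbf l)=C_0^{4|u|}2^{\|\mathbf l\|_1},\qquad\rho(\mathbf l)=\gamma_uC_0^{|u|}2^{-\alpha\|\mathbf l\|_1}.$$
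By (W1),
$$\sum_{\Psi\in\mathcal W_{\mathbf l}}\Psi(\mathbf x)^2\le\Big(\sum_{\Psi\in\mathcal W_{\mathbf l}}|\Psi(\mathbf x)|\Big)^2\le d(\mathbf l).\tag{2.1}$$
Integration gives $\#\mathcal W_{\mathbf l}\le d(\mathbf l)$.

Fix $\beta\in[1/2,\alpha)$ and define
$$S=\sum_{u\ne\emptyset}\gamma_u^{1/(2\beta)}\Big(\frac{3\alpha C_0^3}{\alpha-\beta}\Big)^{|u|},\qquad\mathcal E(M)=M^{1/2}\Big(\frac{S^2\log2M}{M}\Big)^\beta.$$

**LEMMA 1.** *For $f\in H^\alpha$,*
$$\sum_{\mathbf l}\rho(\mathbf l)^{-2}\sum_{\Psi\in\mathcal W_{\mathbf l}}\langle f,\Psi\rangle^2\le|f|^2.$$
*Moreover $\sum_{\mathbf l}d(\mathbf l)^{1/2}\rho(\mathbf l)^{1/(2\beta)}\le S$ and $\sum_{\mathbf l}d(\mathbf l)\rho(\mathbf l)^2\le S^{4\beta}$. The wavelet series of $f$ converges uniformly.*

PROOF. Property (W3) bounds the norm of an operator from a Hilbert space of mean-zero functions into $\ell_2$. Apply its $|u|$-fold tensor power to the ANOVA component of $f$ belonging to $u$. For $\mathbf a\in\{1,\dots,\alpha\}^u$, this component has the same derivative $\partial^{\mathbf a}$ as $f_u$. Summing over $u$ gives the first inequality.

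The second follows from $\sum_{l\ge1}2^{-l(\alpha-\beta)/(2\beta)}\le3\alpha/(\alpha-\beta)$. The third follows by raising the second to the power $4\beta$, since $d^{2\beta}\ge d$. Uniform convergence now follows from (2.1) and the Cauchy–Schwarz inequality. $\square$

### 2.3. Probabilistic tools

We use the following published results.

- **(P1)** [24] Let independent positive semidefinite $k\times k$ matrices have norm at most $L$, and let their sum have mean $m\,\mathrm{Id}$. The least eigenvalue of the sum is below $m/2$ with probability at most $ke^{-m/(8L)}$.
- **(P2)** (Chernoff) A sum of independent variables in $[0,L]$ with mean at most $m$ exceeds $2m$ with probability at most $e^{-m/(3L)}$.
- **(P3)** [9] Let a martingale start at $0$ and have increments bounded by $L$. The probability that its modulus ever exceeds $x$, while its conditional variances sum to at most $v$, is at most $2\exp(-x^2/(2v+2Lx))$.
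- **(P4)** [2] Given vectors $v_1,\dots,v_k$ of Euclidean norm at most $1$, the Gram–Schmidt walk produces random signs such that $\mathbb E\exp\langle\sum_i\sigma_iv_i,z\rangle\le\exp(20\|z\|^2)$ for all $z$.
- **(P5)** [16] A closed subset of a product of two compact metric spaces, whose projection on the first factor is onto, contains the graph of a Borel map.

## 3. Variance of the estimator

### 3.1. Antithetic samples for nearly uniform densities

The pair $(\xi,1-\xi)$, with $\xi$ uniform, has uniform marginals and integrates linear functions exactly. The next lemma provides the analogue for the space $U$ and for non-uniform marginals. Related notions are Haber's stochastic quadrature formulas [12] and complete mixability [26].

**LEMMA 2.** *There is an integer $K$, depending only on $U$, with the following property. For every probability density $q\ge1/2$ on $[0,1]$ there is a $K$-sample $\Xi$ with intensity $Kq\lambda$ such that, almost surely, $\Xi(g)=K\int gq$ for all $g\in U$.*

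The proof is in Appendix A. From these samples of fixed size we build samples that are exact on large spaces. For a finite set $\Lambda$ of shapes, put
$$V=\operatorname{span}\bigcup_{\mathbf l\in\Lambda}\mathcal W_{\mathbf l},\qquad\Delta=\Big(\sum_{\mathbf l\in\Lambda}d(\mathbf l)^{1/2}\Big)^2.$$
Note that $\dim V\le\Delta$.

**PROPOSITION 3.** *There is a constant $C_1$ with the following property. Let $\Lambda\ne\emptyset$, let $n\ge C_1\Delta$ be an integer, and let $q$ be a probability density on $[0,1]^s$ with $1/2\le q\le3/2$. There is an $n$-sample $\Xi$ of intensity $nq\lambda$ whose error $e=\Xi-nq\lambda$ satisfies:*

*(i) $e$ vanishes on $V$ with probability at least $1-C_1n\exp(-n/(C_1\Delta))$;*

*(ii) $\mathbb E[e(h)^2]\le C_1n\|h\|_2^2$ for every continuous $h$ orthogonal to $V$.*

*The law of $\Xi$ depends measurably on $q$.*

The proof is in Appendix B.

### 3.2. Absorbing an arbitrary measure

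The next lemma is a form of the halving method used in [3, 8]. We need exact intensities together with an almost sure bound, so we give a proof.

**LEMMA 4.** *Let $\Theta$ map $[0,1]^s$ continuously into the unit ball of $\ell_2$, let $z_1,\dots,z_r$ be unit vectors, and let $\nu$ be a measure of total mass $m\in\mathbb N_0$. There is an $m$-sample $\Xi$ of intensity $\nu$ such that $Y=\int\Theta\,\mathrm d(\Xi-\nu)$ satisfies*
$$\mathbb E\langle Y,z\rangle^2\le C\|z\|^2\quad(z\in\ell_2),\qquad|\langle Y,z_i\rangle|\le C\sqrt{\log(r+2)}\quad\text{a.s. for }1\le i\le r.$$

PROOF. Assume $m\ge1$. Partition the cube into $P$ Borel cells on which $\Theta$ oscillates by at most $1/m$, and choose an integer $T$ with $2^T\ge P$. From each cell take the integer part of its $2^T\nu$-mass, and pool the remainders. This writes $2^T\nu$ as a sum of $2^Tm$ probability measures, all but at most $P$ of which are concentrated on one cell. Draw one point from each and give it weight $2^{-T}$. The resulting measure has mean $\nu$, and its error on $\Theta$ has norm at most $1+2P2^{-T}\le3$.

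Given $2^km$ points of weight $2^{-k}$, form pairs $(\mathbf x_i,\mathbf x_i')$ and apply (P4) to $v_i=(\Theta(\mathbf x_i)-\Theta(\mathbf x'_i))/2$. Multiply all signs by one independent random sign, and put $W=\sum_i\sigma_iv_i$. Condition on the event that $\langle W,z_i\rangle^2\le80\log(4r+4)$ for all $i\le r$. This event is symmetric and has probability at least $1/2$. Hence the signs remain symmetric, and $\mathbb E\langle W,z\rangle^2\le80\|z\|^2$.

Keep $\mathbf x_i$ if $\sigma_i=1$ and $\mathbf x_i'$ otherwise, and double the weights. The mean measure is unchanged, and the error changes by $2^{1-k}W$. Do this for $k=T,\dots,1$ and use the triangle inequality, in $L_2$ and pointwise. $\square$

**PROPOSITION 5.** *For every $M\ge1$ there is an integer $0\le n\le M/3$ with the following property. For each measure $\nu$ of total mass $m\in\mathbb N_0$ there are an $m$-sample $\Xi'$ and an $n$-sample $\Xi''$ with*
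$$\mathbb E\Xi'=\nu,\qquad\mathbb E\Xi''=n\lambda,\qquad\mathbb E[\Xi''\mid\Xi']\le\tfrac32n\lambda,$$
*such that, for all $f\in H^\alpha$,*
$$\mathbb E\big[(\Xi'+\Xi''-\nu-n\lambda)(f)^2\big]\le C\,\mathcal E(M)^2|f|^2.\tag{3.1}$$

PROOF. With a large constant $C_2$, put
$$L=\log2M,\qquad D=\frac M{C_2L},\qquad\eta=\Big(\frac{S^2}D\Big)^\beta,\qquad\Lambda=\{\mathbf l:\rho(\mathbf l)\ge\eta\}.$$
Then $D\le M$ and $M\eta^2\le C\mathcal E(M)^2$. Lemma 1 gives $\Delta\le\eta^{-1/\beta}S^2=D$. If $\Lambda=\emptyset$, put $n=0$ and $\Xi''=0$. Otherwise $D\ge1$, so $M$ is large, and we put $n=\lfloor M/3\rfloor\ge M/4$.

Define
$$\Theta(\mathbf x)=D^{-1/2}\big(\min\{1,\rho(\mathbf l)/\eta\}\,\Psi(\mathbf x)\big)_{\mathbf l,\ \Psi\in\mathcal W_{\mathbf l}}.$$
Since $\min\{1,x\}^2\le x^{1/\beta}$, (2.1) and Lemma 1 show that $\Theta$ is continuous and $\|\Theta\|\le1$. Apply Lemma 4, taking as the $z_i$ the coordinate vectors of the wavelets in $V$. This gives $\Xi'$. Put $e'=\Xi'-\nu$.

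Suppose $\Lambda\ne\emptyset$. For the wavelets in $V$ we have $|e'(\Psi)|\le C\sqrt{DL}$. Summing over them and using (2.1),
$$\Big\|\sum_\Psi e'(\Psi)\Psi\Big\|_\infty\le C\sqrt{DL\Delta}\le\frac{CM}{C_2\sqrt L}\le\frac n2.$$
Thus $q=1-n^{-1}\sum_\Psi e'(\Psi)\Psi$ is a probability density with $1/2\le q\le3/2$ and $\mathbb Eq=1$. Also $n/\Delta\ge C_2L/4$. Given $\Xi'$, draw $\Xi''$ from Proposition 3 for this $q$, and call its error $e''$. For large $C_2$, the probability that $e''$ fails to vanish on $V$ is at most $C_1M^{-2\alpha-1}$. The assertions about intensities follow. If $\Lambda=\emptyset$, put $e''=0$.

Write $f=\lambda(f)+g+h$, where $g$ is the projection of $f$ on $V$. Both $e'$ and $e''$ annihilate constants, and the tilt cancels $e'(g)$. Hence
$$(\Xi'+\Xi''-\nu-n\lambda)(f)=e'(h)+e''(h)+e''(g).$$
By Lemma 1, $h=\langle\Theta(\cdot),z\rangle$ for some $z$ with $\|z\|^2\le D\eta^2|f|^2$. Also $\|h\|_2\le\eta|f|$ and $\|g\|_\infty\le S^{2\beta}|f|$. Lemma 4 and Proposition 3(ii) bound the second moments of $e'(h)$ and $e''(h)$ by $CM\eta^2|f|^2$. Finally $|e''(g)|\le2M\|g\|_\infty$, so
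$$\mathbb E[e''(g)^2]\le CM^{1-2\alpha}S^{4\beta}|f|^2\le CM\eta^2|f|^2.\qquad\square$$

### 3.3. Convergence rate

We can now prove the main result.

**THEOREM 6.** *Let $\alpha,s,N\in\mathbb N$ and $1/2\le\beta<\alpha$. Let $\mu$ be a Borel probability measure on $[0,1]^s$ whose absolutely continuous part has density $p$, and let $M\ge1$ satisfy (1.1). There are exchangeable random points $\mathbf x_1,\dots,\mathbf x_N$, each with law $\mu$, such that*
$$\operatorname{Var}[\widehat I(f)]^{1/2}\le C\,\frac{M^{1/2}}N\Big(\frac{S^2\log2M}M\Big)^\beta|f|\qquad\text{for all }f\in H^\alpha.\tag{3.2}$$
*The constant $C$ depends only on $\alpha$. In the unweighted case, a suitable choice of $\beta$ gives (1.2).*

PROOF. Take $n$ from Proposition 5. Since $M\le N+1$, we have $n\le N$. If $N\mu\ge n\lambda$, apply that proposition to $\nu=N\mu-n\lambda$ and list $\Xi'+\Xi''$ in random order.

For the general case put $\omega=(1-Np/M)_+$, so that $\lambda(\omega)\le1/M$. Let $\nu$ be any measure of mass $N-n$, and draw $\Xi'$. Keeping $\Xi'$ fixed, draw $\Xi''$ repeatedly, accepting a draw with probability $\prod_{\mathbf x\in\Xi''}(1-\omega(\mathbf x))$. Call the accepted draw $\Xi^*$. Given $\Xi'$, the acceptance probability is at least
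$$1-\mathbb E[\Xi''(\omega)\mid\Xi']\ge1-\frac{3n}{2M}\ge\frac12.$$
Retaining only one factor of the product shows that $b(\nu)=\mathbb E\Xi^*$ satisfies
$$b(\nu)\le3n(1-\omega)\lambda\le\min\{M,Np\}\,\lambda\le N\mu.\tag{3.3}$$
The law of $(\Xi',\Xi^*)$ is at most twice that of $(\Xi',\Xi'')$. So (3.1) holds with $\Xi^*$ in place of $\Xi''$. Since still $\mathbb E\Xi'=\nu$, Jensen's inequality gives
$$|(b(\nu)-n\lambda)(f)|\le C\mathcal E(M)|f|.\tag{3.4}$$

Start from $\nu_0=(N-n)\mu$ and define
$$b_{i+1}=b(\nu_i),\qquad\nu_{i+1}=N\mu-b_{i+1}.$$
By (3.3), each $\nu_i$ is a nonnegative measure of mass $N-n$. For $i\ge1$, let $\Xi_i$ be the $N$-sample $\Xi'+\Xi^*$ built from $\nu_i$. Its intensity is $N\mu-b_i+b_{i+1}$, and
$$\Xi_i-N\mu=(\Xi_i-\nu_i-n\lambda)-(b_i-n\lambda).$$
By (3.1) and (3.4), uniformly in $i$,
$$\mathbb E[(\Xi_i-N\mu)(f)^2]\le C\mathcal E(M)^2|f|^2.\tag{3.5}$$

Choose $i$ uniformly from $\{1,\dots,k\}$ and list $\Xi_i$ in random order. This gives an exchangeable law on $([0,1]^s)^N$ that satisfies (3.5) and has marginals $\mu+(b_{k+1}-b_1)/(kN)$. By compactness these laws have a weak limit point as $k\to\infty$. It is exchangeable and has marginals $\mu$. It satisfies (3.5) because each $f\in H^\alpha$ is continuous. This proves (3.2).

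In the unweighted case take $\beta=\alpha-1/(4\log2M)$. Then $M^{-\beta}\le e^{1/4}M^{-\alpha}$ and $S\le(C\log2M)^s$, which gives (1.2). $\square$

For product weights $\gamma_u=\prod_{j\in u}\gamma_j$ with $\sum_{j\ge1}\gamma_j^{1/(2\beta)}<\infty$, the quantity $S$ is bounded in $s$. If $\mu\ge c\lambda$ with a fixed $c>0$, we may take $M=\max\{1,cN\}$. The RMSE is then $\mathcal O(N^{-\beta-1/2}(\log N)^\beta|f|)$, uniformly in $s$ and $\mu$.

### 3.4. Densities known only through evaluations

A posterior density can usually be evaluated, while its normalizing constant and moments are unknown. We combine Theorem 6 with Midzuno's size-biased sampling [17], which makes a ratio estimator unbiased. Here it is essential that Theorem 6 allows atoms.

**THEOREM 7.** *Let $\pi_0:[0,1]^s\to[0,1]$ be a known Borel function with $\kappa=\lambda(\pi_0)>0$, and let $M\ge1$ satisfy $\int(M-N\pi_0/2)_+\le1$. There is a randomized procedure with the following properties, for every Borel $\pi$ with $\pi_0\le\pi\le1$.*

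*It accesses $\pi$ only by evaluation, at most $N+2/\kappa$ times on average. It returns $N$ points, each with law exactly $\mu=\pi\lambda/\lambda(\pi)$. If $f$ and $F=(\pi-\pi_0)(f-\mu(f))$ belong to $H^\alpha$, then*
$$\operatorname{Var}[\widehat I(f)]\le\frac C{N^2}\big(\mathcal E(M)^2|f|^2+\kappa^{-2}\mathcal E(N)^2|F|^2\big).$$

Since $H^\alpha$ is closed under products, $F\in H^\alpha$ whenever $f,\pi,\pi_0\in H^\alpha$. If in addition $\pi_0$ is a positive constant, taking $\beta$ close to $\alpha$ gives the RMSE $\mathcal O(N^{-\alpha-1/2+\varepsilon})$.

PROOF. Draw $\mathbf y_1,\dots,\mathbf y_N$ from Theorem 6 for $\lambda$, with $N$ in place of $M$. Let $Q$ be their empirical probability measure. Accept the draw with probability $(\kappa+(\pi-\pi_0)(\mathbf y_1))/2$, and otherwise start again. With $Z=\lambda(\pi)\ge\kappa$, the expected number of trials is $2/Z$. After acceptance, evaluate $\pi$ at the other $N-1$ points and put
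$$\widehat Z=\kappa+Q(\pi-\pi_0)\in[\kappa,2],\qquad\widetilde\mu=\frac{\pi_0\lambda+(\pi-\pi_0)Q}{\widehat Z}.$$
This is a probability measure with $\widetilde\mu\ge\pi_0\lambda/2$. Return a draw from the coupling of Theorem 6 for $\widetilde\mu$. That coupling can be chosen measurably by (P5), since the lower bound on $\widetilde\mu$, the marginal conditions and (3.2) are all weakly closed conditions.

Write $\mathbb E^*$ for expectation after acceptance. By exchangeability, the accepted $Q$ has density $\widehat Z/Z$ with respect to the original law of $Q$. Hence
$$\mathbb E^*\widetilde\mu=Z^{-1}\mathbb E[\pi_0\lambda+(\pi-\pi_0)Q]=\mu,$$
so the marginals are exact. Furthermore $\widetilde\mu(f)-\mu(f)=(Q-\lambda)(F)/\widehat Z$, and therefore
$$\mathbb E^*[(\widetilde\mu(f)-\mu(f))^2]=\mathbb E\frac{(Q-\lambda)(F)^2}{Z\widehat Z}\le\frac{C\mathcal E(N)^2|F|^2}{\kappa^2N^2}.$$
Add the conditional variance given $\widetilde\mu$, which is bounded by (3.2). $\square$

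### 3.5. Lower bounds

In this subsection all $\gamma_u=1$, and constants may also depend on $s$. For random points with any joint law and any marginals, put
$$\operatorname{err}(\mu)=\sup_{|f|\le1}\big(\mathbb E[(\widehat I(f)-\mu(f))^2]\big)^{1/2}.$$
A region of mass well below $1/N$ obstructs every equal-weight rule. This is familiar from Chebyshev-type quadrature [10, 14].

**LEMMA 8.** *Let $\mathbf z\in[0,1]^s$ and $0<w_j\le1$, and put $B(t)=\{\mathbf x\in[0,1]^s:|x_j-z_j|\le tw_j\text{ for all }j\}$. If $\mu(B(2))\le1/(2N)$, then any $N$ random points satisfy*
$$\operatorname{err}(\mu)\ge C^{-1}\mu(B(1/2))\,(w_1\cdots w_s)^{\alpha-1/2}.$$

PROOF. For $t=1,2$, rescaling a fixed product of smooth cutoffs gives a function $0\le f_t\le1$ that equals $1$ on $B(t/2)$, vanishes outside $B(t)$, and has $|f_t|\le C(w_1\cdots w_s)^{1/2-\alpha}$. If no point lies in $B(1)$, the error for $f_1$ is at least $\mu(B(1/2))$. Otherwise the error for $f_2$ is at least $1/(2N)\ge\mu(B(1/2))$. One of these two events has probability at least $1/2$. $\square$

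**THEOREM 9.** *(a) Let $\mu$ and $\tau$ be as in one row of the table in Section 1.2. Any $N$ random points have $\operatorname{err}(\mu)\ge C^{-1}N^{-\tau}$, and some coupling with marginals $\mu$ has $\operatorname{err}(\mu)\le CN^{-\tau}(\log2N)^C$. Here $C$ may depend on $\mu$.*

*(b) For all $1\le M\le N$ there is a measure $\mu$ satisfying (1.1) for which any $N$ random points have $\operatorname{err}(\mu)\ge C^{-1}N^{-1}M^{1/2-\alpha}$.*

PROOF. (a) The integral in (1.1) is at most $M\lambda(p<M/N)$. For $t\le1$, the measure $\lambda(p<t)$ is at most $Ct^{1/r}\log^{s-1}(e/t)$ in the second row and $Ct^{s/r}$ in the third. With a small $c_0>0$, we may thus take for $M$ the maximum of $1$ and, in the three rows respectively,
$$cN,\qquad c_0N^{1/(1+r)}(\log2N)^{-s},\qquad c_0N^{s/(s+r)}.$$
Now (1.2) gives the upper bounds.

For the lower bounds we apply Lemma 8, with unspecified $w_j$ equal to $1$. In the first row take $w_1=1/(16N)$, and let $B(2)$ be the lightest of $2N$ disjoint slabs. In the second take $\mathbf z=\mathbf0$ and $w_j=c_0N^{-1/(1+r)}$ for one $j$ with $r_j=r$. In the third take all $w_j=c_0N^{-1/(s+r)}$. In each case $\mu(B(2))\le1/(2N)$ and $\mu(B(1/2))\ge1/(CN)$.

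(b) Take $\mu=(M/N)\lambda+(1-M/N)\delta_{(1,\dots,1)}$, $\mathbf z=\mathbf0$ and $w_1=1/(4M)$. $\square$

The next result shows that the logarithm in (1.2) cannot be removed when $\alpha(s-2)>1$.

**THEOREM 10.** *For every sufficiently large $N$ there is a probability density $1/2\le p\le3/2$ such that any $N$ random points satisfy*
$$\operatorname{err}(p\lambda)\ge C^{-1}N^{-\alpha-1/2}(\log N)^{\alpha(s-2)-1}.$$

PROOF. Let $T$ be the least integer for which $\mathcal K=\{\mathbf k\in\mathbb N^s:k_1\cdots k_s\le T\}$ has cardinality $m\ge56sN\log N$. Since $m\asymp T(\log T)^{s-1}$, we have $m\asymp N\log N$ and $T\asymp N(\log N)^{2-s}$. The functions $\chi_{\mathbf k}=\sqrt2\cos(2\pi\mathbf k\cdot\mathbf x)$, $\mathbf k\in\mathcal K$, are orthonormal, have mean zero, and have seminorm at most $CT^\alpha$. Rounding to a regular grid of $N^{6s}$ points changes each by $\mathcal O(N^{-4})$.

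Take independent uniform signs $\xi_{\mathbf k}$ and put
$$p=1+\sigma\sum_{\mathbf k\in\mathcal K}\xi_{\mathbf k}\chi_{\mathbf k},\qquad\sigma=(C_3m\log N)^{-1/2}.$$
For large $C_3$, Hoeffding's inequality on the grid gives $1/2\le p\le3/2$ with probability greater than $1/2$.

For a fixed $N$-tuple of grid points, at least $m/4$ indices satisfy $\xi_{\mathbf k}\widehat I(\chi_{\mathbf k})\le0$, except with probability $e^{-m/8}$. Since $N^{6sN}e^{-m/8}<1/2$, we can fix signs for which this holds for all such tuples and $1/2\le p\le3/2$.

Now $\int p\chi_{\mathbf k}=\sigma\xi_{\mathbf k}$. So every $N$-tuple in the cube has error at least $\sigma/2$ for at least $m/4$ of the functions $\chi_{\mathbf k}$. For random points, some $\chi_{\mathbf k}$ therefore has mean square error at least $\sigma^2/16$. Hence $\operatorname{err}(p\lambda)\ge\sigma T^{-\alpha}/C$. $\square$

## 4. Discussion

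Theorem 6 shows that the rate of [7] is available, through dependence alone, for every distribution on the cube that dominates a positive multiple of Lebesgue measure. The alternative mentioned in [7] is to subtract an approximation of the integrand as a control variate. Proposition 3 builds such control variates into the positions of the points, for all integrands at once. It is a variance reduction technique of the kind asked about there, although it does not use digit interlacing.

The bound is not sharp for every individual measure. For the uniform distribution on a smaller box, $M$ stays bounded, while rescaling gives the full rate. The powers of the logarithm in (1.2) and Theorem 10 do not match, and we do not claim that the condition on the weights is necessary.

When $N\mu\ge M\lambda$, the proof describes a sampling procedure. In general it ends with a compactness argument. The cluster size $K$ has not been estimated, and the samples are not extensible in $N$. Finding a version as easy to implement as a scrambled net remains open.

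## APPENDIX A: PROOF OF LEMMA 2

We first obtain exactness with approximately correct intensity, and then correct the intensity. The first part adjusts a few nodes by the inverse function theorem, in the spirit of [22, 23].

Let $\mathbf u=(u_1,\dots,u_k)$ be a basis of $U$ modulo constants. The derivatives $u_i'$ are linearly independent, so $\det(u_i'(z_j))\ne0$ for some $\mathbf z\in(0,1)^k$. Put $F(\mathbf x)=\sum_j\mathbf u(x_j)$. For some $r>0$, a local inverse of $F$ gives a map $H$ into $(0,1)^k$ with $F(H(v))=F(\mathbf z)+v$ for $|v|\le2r$.

Let $|v|\le r$, and let $\zeta$ be uniform in the ball of radius $r$. We call the $2k$ coordinates of $H(v+\zeta)$ and $H(v-\zeta)$ a *block with offset $v$*. The sum of $\mathbf u$ over the block is exactly $2F(\mathbf z)+2v$. Since $\det DF$ is bounded, the intensity of the block has a density bounded uniformly in $v$.

Choose an integer $J$ with $2Jr\ge\int_0^1|\mathbf u'|$. Any $J$ blocks, even with random offsets, have total intensity at most $A\lambda$ for a constant $A$. Let $\chi$ be the density of this intensity when all offsets are zero. Fix an integer $K>\max\{8A,2kJ\}$.

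Let $\widetilde q\ge1/4$ be a probability density with $\int\mathbf u\widetilde q=\int\mathbf uq$. The function $K\widetilde q-\chi$ is positive and has integral $K-2kJ$. Divide $[0,1]$ into intervals of mass one for this function, and draw one point from its restriction to each interval. The sum of $\mathbf u$ over these points equals
$$K\int\mathbf uq-2JF(\mathbf z)+y,\qquad\text{where }|y|\le\int_0^1|\mathbf u'|.$$
Add $J$ blocks with offset $-y/(2J)$. The resulting $K$-sample has $\mathbf u$-sum exactly $K\int\mathbf uq$. Write its intensity as $K\,T(\widetilde q)\lambda$. Then $T(\widetilde q)$ is a probability density with the same $\mathbf u$-moments as $q$, and $\|T(\widetilde q)-\widetilde q\|_\infty\le A/K\le1/8$.

Put $e_0=0$, and recursively
$$q_i=q+2e_i,\qquad e_{i+1}=q_i-T(q_i).$$
By induction $\|e_i\|_\infty\le1/8$, and each $q_i$ is an admissible choice of $\widetilde q$. Use the sample for $q_i$ with probability $2^{-i-1}$, $i\ge0$. This mixture is exact on $U$, and its intensity is $Kq\lambda$ because
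$$\sum_{i\ge0}2^{-i-1}T(q_i)=\sum_{i\ge0}2^{-i-1}(q+2e_i-e_{i+1})=q.\qquad\square$$

## APPENDIX B: PROOF OF PROPOSITION 3

### B.1. Stages

The *pivot* of a shape $\mathbf l$ is the least $j$ with $l_j\ge1$. A *stage* is a triple $a=(j,l,\mathcal C)$, where $\mathcal C$ is a class of $\mathcal W_l$ and the set $\Lambda_a$ of shapes in $\Lambda$ with pivot $j$ and $l_j=l$ is nonempty. Order the stages by decreasing $j$ and then by increasing $l$, breaking ties arbitrarily.

Write $\mathbf y=(x_{j+1},\dots,x_s)$. Let $V_a$ be spanned by the wavelets with shape in $\Lambda_a$ and $j$th factor in $\mathcal C$. These are the functions $\psi(x_j)\Phi(\mathbf y)$, with $\psi\in\mathcal C$ and $\Phi$ in a finite orthonormal set $\mathcal B_a$. For $j=s$ this set is $\{1\}$. The space $V$ is the orthogonal sum of the $V_a$.

Put $D_a=\sum_{\mathbf l\in\Lambda_a}d(\mathbf l)$. By (W1) and (2.1),
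$$2^l\le D_a\le\Delta,\qquad\sum_a\sqrt{D_a}\le C_0\sqrt\Delta,\qquad\sum_{\Phi\in\mathcal B_a}\Phi(\mathbf y)^2\le2^{-l}D_a,\tag{B.1}$$
and $\|g\|_\infty^2\le D_a\|g\|_2^2$ for $g\in V_a$. Set
$$\theta=\frac1{4KC_0^2},\qquad k_a=\big\lceil\theta n2^{-l}\sqrt{D_a/\Delta}\,\big\rceil,\qquad n_a=2^lk_a.$$
For $C_1\ge1/\theta$, the number being rounded is at least $\theta n/\Delta\ge1$. Hence
$$\theta n\sqrt{D_a/\Delta}\le n_a\le2\theta n\sqrt{D_a/\Delta}.\tag{B.2}$$

### B.2. Anchors, clusters and free points

For each stage $a$ and each $\psi\in\mathcal C$, draw $k_a$ uniform points $\mathbf y\in[0,1]^{s-j}$, all independently. The pairs $t=(\psi,\mathbf y)$ form the family $\mathcal A_a$ of *anchors* of that stage. Let $\lambda_t$ be the uniform probability measure on $[0,1]^{j-1}\times I_\psi\times\{\mathbf y\}$. With $\epsilon=1/(2C_0^2)$, define a signed measure by
$$\tau_t(g)=\epsilon2^{l/2}\int_{[0,1]^j}g(x_1,\dots,x_j,\mathbf y)\,\psi(x_j)\,\mathrm dx_1\cdots\mathrm dx_j.$$
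It has total mass zero, and $|\tau_t|\le\lambda_t/2$ by (W1).

A *cluster* at $t$ with *tilt* $w\in[-1,1]$ is a $K$-sample $\Xi_t$ of intensity $K(\lambda_t+w\tau_t)$, obtained as follows. Its $j$th coordinates come from Lemma 2, rescaled to $I_\psi$. Its earlier coordinates are independent and uniform, and its later coordinates equal $\mathbf y$. By (P5), its law can be chosen measurably in $w$. By (W2), almost surely,
$$\Xi_t(g)=K(\lambda_t+w\tau_t)(g)\quad\text{if }g=\psi'(x_j)G(x_{j+1},\dots,x_s)\text{ with }\psi'\in\mathcal W_{l'},\ 0\le l'\le l.\tag{B.3}$$

Let $b=K\sum_t\mathbb E\lambda_t$, where the sum is over all anchors. Its total mass is $K$ times their number. By (W1), (B.1) and (B.2), its density is at most $KC_0\sum_an_a\le n/2$. Thus $nq\lambda-b$ is a nonnegative measure of integer mass. Draw that many independent *free points* from its normalization, independently of the anchors. This is the only step in which $q$ enters directly, which gives the asserted measurability.

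The sample $\Xi$ consists of the free points and one cluster at each anchor. It remains to choose the tilts $w_t$.

### B.3. The tilts

For $t=(\psi,\mathbf y)\in\mathcal A_a$, the functional $\tau_t$ is represented on $V_a$ by
$$\phi_t=\epsilon2^{l/2}\sum_{\Phi\in\mathcal B_a}\Phi(\mathbf y)\,\psi\otimes\Phi,\qquad\|\phi_t\|_2^2\le\epsilon^2D_a.$$
The operator $G_a=\sum_{t\in\mathcal A_a}\langle\phi_t,\cdot\rangle\phi_t$ on $V_a$ has mean $\epsilon^2n_a\mathrm{Id}$. Let $\Omega_a$ be the event that its least eigenvalue is at least $\epsilon^2n_a/2$. As in the analysis of random least squares [6], (P1) gives
$$\mathbb P(\Omega_a^c)\le(\dim V_a)e^{-n_a/(8D_a)}\le(\dim V_a)e^{-\theta n/(8\Delta)}.\tag{B.4}$$

Put $g_t=K^{-1}G_a^{-1}\phi_t$ on $\Omega_a$, and $g_t=0$ otherwise. Define
$$\Pi_ah=K\sum_{t\in\mathcal A_a}\tau_t(h)g_t.$$
On $\Omega_a$, this operator is the identity on $V_a$. Since $\|g_t\|_2\le C\sqrt{D_a}/n_a$, (B.2) yields
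$$n\|g_t\|_2^2\le v,\qquad\|g_t\|_\infty\le v,\qquad\text{where }v=C\Delta/n.\tag{B.5}$$
Take $C_1$ so large that $v\le1/(4K)$.

We associate with each free point, anchor and cluster an *increment*, namely
$$\delta_{\mathbf x}-\mathbb E\delta_{\mathbf x},\qquad K(\lambda_t-\mathbb E\lambda_t),\qquad\Xi_t-K(\lambda_t+w_t\tau_t),$$
respectively. Each has total variation at most $2K$.

After drawing all free points and anchors, process the stages in order. At stage $a$, list the increments of:

1. all free points;
2. all anchors outside $\mathcal A_a$;
3. the clusters of earlier stages, in the order in which they were drawn.

Let $R_a$ be their sum. Conditionally on $\mathcal A_a$, the partial sums form a measure-valued martingale. Stop it as soon as its value on some $g_t$, $t\in\mathcal A_a$, exceeds $1/2$ in modulus. Call the stopped sum $\widetilde R_a$, so that $\widetilde R_a=R_a$ if this never happens. Put
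$$w_t=-\widetilde R_a(g_t),\qquad t\in\mathcal A_a.$$
Then $|w_t|\le1/2+2Kv\le1$ and $\mathbb E[w_t\mid\mathcal A_a]=0$. Draw the clusters of stage $a$ with these tilts, independently given the past.

### B.4. Intensity and exactness

Let $R$ be the sum of all increments and put $T_a=K\sum_{t\in\mathcal A_a}w_t\tau_t$. By construction,
$$e=R+\sum_aT_a,\qquad T_a(h)=-\widetilde R_a(\Pi_ah).\tag{B.6}$$
All terms have mean zero, so $\mathbb E\Xi=nq\lambda$.

Let $g=\psi(x_j)\Phi(\mathbf y)$ be a basis function of $V_a$. Three kinds of terms vanish on $g$.

- *Increments of anchors in $\mathcal A_a$.* The function $\psi$ has mean zero on $I_\psi$ and vanishes on the other intervals of its class.
- *Increments of clusters of stage $a$ or later.* Such a stage either has pivot $j$ and level at least $l$, or has a smaller pivot. In both cases (B.3) applies, in the second with $\psi'=1$.
- *The terms $T_{a'}$ with $a'\ne a$.* Let $j'$ be the pivot of $a'$. Each $\tau_t$ of that stage integrates the first $j'$ variables against some $1\otimes\dots\otimes1\otimes\psi'$. This product differs from, and so is orthogonal to, the product of the first $j'$ factors of $g$.

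Consequently
$$e(g)=R_a(g)-\widetilde R_a(\Pi_ag),\qquad g\in V_a.$$
This is zero if $\Omega_a$ occurs and the martingale of stage $a$ is not stopped.

### B.5. The probability of stopping

Condition on $\mathcal A_a$ and fix a continuous $g$. Since $\Xi_t(g)^2\le K\,\Xi_t(g^2)$, a cluster increment has conditional variance at most $\frac32K^2\lambda_t(g^2)$ on $g$. The variances of the free points and anchors sum to at most $Cn\|g\|_2^2$. The conditional variances in $R_a(g)$ therefore sum to at most
$$C\big(n\|g\|_2^2+X_a(g)\big),\qquad\text{where }X_a(g)=\sum_{t\notin\mathcal A_a}\lambda_t(g^2).\tag{B.7}$$
The summands of $X_a(g)$ are independent and lie in $[0,\|g\|_\infty^2]$. Moreover $\mathbb E[X_a(g)\mid\mathcal A_a]\le n\|g\|_2^2$.

For $g=g_t$, (B.5) and (P2) show that $X_a(g_t)>2v$ has probability at most $e^{-1/(3v)}$. Otherwise (B.7) is at most $Cv$. The increments are bounded by $2Kv$, so by (P3) the probability that $g_t$ causes stopping is at most $3e^{-1/(Cv)}$. There are at most $n$ anchors, and $\sum_a\dim V_a\le n$. A union bound together with (B.4) proves (i).

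### B.6. The variance

Let $h$ be continuous and orthogonal to $V$. The sum $R$ is a martingale when free points are listed first, then anchors, then clusters. The calculation in B.5 gives $\mathbb E[R(h)^2]\le Cn\|h\|_2^2$.

The function $\Pi_ah$ is determined by $\mathcal A_a$, and stopping does not increase the second moment of a martingale. Hence (B.6) and (B.7) give
$$\mathbb E[T_a(h)^2]\le Cn\,\mathbb E\|\Pi_ah\|_2^2\le\frac{Cn}{n_a^2}\,\mathbb E\Big\|\sum_{t\in\mathcal A_a}\tau_t(h)\phi_t\Big\|_2^2.$$
The vectors $\tau_t(h)\phi_t$ are independent, and they have mean zero because $h\perp V_a$. Put
$$h_\psi(\mathbf y)=\int h\,\psi(x_j)\,\mathrm dx_1\cdots\mathrm dx_j,\qquad\sigma_a^2=\sum_{\psi\in\mathcal C}\|h_\psi\|_2^2.$$
The last expectation is then at most $D_a\sum_t\mathbb E[\tau_t(h)^2]\le D_an_a\sigma_a^2$. By (B.2),
$$\mathbb E[T_a(h)^2]\le C\sqrt{D_a\Delta}\,\sigma_a^2.$$

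The subspaces $1\otimes\dots\otimes1\otimes\psi\otimes L_2([0,1]^{s-j})$ belonging to different pairs $(j,\psi)$ are orthogonal. Thus $\sum_a\sigma_a^2\le\|h\|_2^2$. The Minkowski and Cauchy–Schwarz inequalities and (B.1) now give
$$\mathbb E\Big[\Big(\sum_aT_a(h)\Big)^2\Big]\le C\sum_a\sqrt{D_a\Delta}\,\sum_a\sigma_a^2\le C\Delta\|h\|_2^2\le Cn\|h\|_2^2.$$
Together with (B.6), this proves (ii). $\square$
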